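\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}

\title{The Critical Puncture Radius in Viscous\\ Koopman-Based Robust Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hamilton--Jacobi--Isaacs equation of a Koopman model with error bound $c_1|z|+c_2|u|$ can be regularized by adding a viscosity $\eps$ and removing a ball of radius $\rho$ around the equilibrium. We ask how small $\rho$ may be relative to $\eps$. For underactuated, robustly exponentially stabilizable bilinear models with $c_2>0$ and positive Dirichlet data on the outer boundary, the critical power is $\rho=\eps^{1/2+1/\alpha}$. For higher powers of $\eps$, the regularized solution stays above its smallest outer boundary value at every fixed nonzero state. For lower powers it converges to the robust value function, provided that the outer data are exact and this function is sufficiently regular. The exponent $\alpha$ is determined by the dead zone of the robust controller alone. With one input in lifted dimension $N\ge3$, it is given by a scalar ordinary differential equation and takes every value between $N-3$ and $N-2$ as $c_2$ varies. For error-free linear-quadratic problems with a positive definite stabilizing Riccati solution, the exponent is instead $\min_{j\ge1}\max\{4(j-1),d_j-2\}$, where $d_j$ is the codimension of the $j$-th Kalman subspace.
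\end{abstract}

\noindent\textbf{Keywords:} Koopman operator, robust optimal control, vanishing viscosity, singular solutions, controllability indices.

\section{Introduction}

Koopman lifting replaces a nonlinear control system by a bilinear model of higher dimension, whose error can be bounded in proportion to the lifted state and the input \cite{Strasser}. Lin, Wu, Bai, Ren, Li and Duan \cite{Lin} study the loss of optimality caused by this error (see also \cite{Lin2}) and propose a min-max controller. To compute it, they add a small multiple $\eps$ of the Laplacian to the Hamilton--Jacobi--Isaacs (HJI) equation, remove a ball of small radius $\rho$ around the origin, and require the value to vanish on that ball. Their convergence analysis keeps $\rho$ fixed.

To recover the original problem, both parameters must tend to zero, and the two limits compete. The Laplacian represents noise in all $N$ lifted coordinates. The cost is undiscounted and accumulates until the state hits the ball, and only $m<N$ inputs are available to aim at it. Every use of an input also enlarges the model error. This raises the question studied here: \emph{how small can the puncture be, and what determines the answer?}

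Known convergence rates for vanishing viscosity, such as $\sqrt\eps$ \cite{CL} and $\eps\log(1/\eps)$ \cite{CD}, concern fixed domains. For an uncontrolled diffusion in dimension $N\ge3$, the time needed to find a small trap has the classical order $\rho^{2-N}$; see \cite{WK} for the asymptotic method. Whittle's homing problem \cite{Whittle} adds control, but its reduction to a linear equation requires noise and control to act in the same directions. The closest work is that of Armstrong, Sirakov and Smart \cite{ASS1,ASS2}, who associate a scaling exponent with uniformly elliptic operators that are positively homogeneous and dilation invariant. Related exponents occur when the diffusivity is controlled \cite{Clark}. These results do not cover the present equation. Its Hamiltonian is quadratic in some gradient directions, so that it dominates the Laplacian near the puncture, while its quadratic part vanishes on a whole cone of other directions.

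We determine the critical scaling in two settings.
\begin{itemize}
\item \textit{Robust bilinear models.} Let $m<N$ and $c_2>0$. The cone of gradients for which the robust controller is switched off defines an exponent $\alpha$. It depends continuously on $c_2$, and we compute it for one input (\textbf{Theorem~\ref{thm:exponent}}). Under robust exponential stabilizability and with positive outer boundary data, the critical radius is $\eps^{1/2+1/\alpha}$ in the scale of powers of $\eps$. For $\alpha>0$ and powers between this one and $\sqrt\eps$, the spurious cost near the origin is $\eps(\sqrt\eps/\rho)^{\alpha+o(1)}$ (\textbf{Theorem~\ref{thm:main}}).
\item \textit{Error-free linear models.} Here large inputs carry no error, so the drift can be used to reach unactuated directions. When the Riccati equation has a positive definite stabilizing solution and the outer data are exact, the exponent is an explicit function of the Kalman ranks (\textbf{Theorem~\ref{thm:lti}}). It can be strictly smaller than the limit of $\alpha$ as $c_2\downarrow0$.
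\end{itemize}

Several tools are borrowed. The description of an exponent by homogeneous supersolutions, and the use of their powers to make inequalities strict, follow \cite{ASS1}. We also use Caffarelli's convolution over balls of variable radius \cite{Caff}, here with a radius chosen to turn gradients into the dead zone. The order of the cost of fast controls is due to Seidman \cite{Seidman}.

Section~\ref{sec:prelim} formulates the boundary value problem, and Section~\ref{sec:exponent} constructs the exponent. Sections~\ref{sec:robust} and~\ref{sec:lti} treat the robust and the error-free models. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. Auxiliary results are proved in the appendices.

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\Delta$ for the Laplacian, and $t_+=\max\{t,0\}$. Functions in $\mathcal C^{1,1}$ have Lipschitz gradients. The positive constants $c,C$ may change from line to line and do not depend on $\eps,\rho$. A function $\Phi$ on $\R^N\setminus\{0\}$ has \emph{order} $a$ if $\Phi(tz)=t^{-a}\Phi(z)$ for $t>0$. A \emph{lower test function} for $\Phi$ at $z$ is a $\mathcal C^2$ function $\psi$ with $\psi\le\Phi$ near $z$ and $\psi(z)=\Phi(z)$. If $\Phi>0$ has order $a>0$, differentiation along the ray through $z$ gives
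\begin{equation}\label{euler}
z^\top\nabla\psi(z)=-a\psi(z),\qquad\text{hence}\qquad |\nabla\psi(z)|\ge a\psi(z)/|z|.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

Let $1\le m<N$. The lifted model of \cite{Lin} is
\[
\dot z=Az+B(z)u+r,\qquad B(z)=B_0+\sum_{i=1}^mB_ize_i^\top,\qquad |r|\le c_1|z|+c_2|u|,
\]
with $z\in\R^N$, $u\in\R^m$ and running cost $l(z,u)=\frac12(z^\top Qz+u^\top Ru)$. We assume $R\succ0$, $Q\succeq0$ and $Q\neq0$. Singular $Q$ is allowed because the cost usually penalizes only the original state. Put
\[
\J(z,u,p)=p^\top(Az+B(z)u)+(c_1|z|+c_2|u|)|p|,\qquad
\Ham(z,p)=\min_u\{\J(z,u,p)+l(z,u)\}.
\]
The function $\J$ is sublinear in $p$, and the HJI equation is $\Ham(z,\nabla V^*)=0$. The minimizer in $\Ham$ is unique, and at $p=\nabla V^*$ it is the robust optimal controller $u_{ro}^*$. It vanishes exactly when $|B(z)^\top p|\le c_2|p|$. At the origin this condition defines the \emph{dead zone}
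\[
\D=\{p:G(p)=0\},\qquad G(p)=(|B_0^\top p|-c_2|p|)_+ .
\]
Minimizing over $|u|$ gives
\begin{equation}\label{Hlow}
\Ham(z,p)\ge\tfrac12z^\top Qz-C|z||p|-C\big(G(p)+|z||p|\big)^2 .
\end{equation}

Let $\Omega$ be a bounded smooth domain containing the origin, and let $\Omega_\rho=\{z\in\Omega:|z|>\rho\}$. Let $g$ be continuous on $\partial\Omega$, with minimum $g_{\min}>0$. We study the solution $V=V_{\eps,\rho}$ of
\begin{equation}\label{bvp}
\eps\Delta V+\Ham(z,\nabla V)=0\ \text{ in }\Omega_\rho,\qquad
V=0\ \text{ on }|z|=\rho,\qquad V=g\ \text{ on }\partial\Omega ,
\end{equation}
and write $s=\rho/\sqrt\eps$ throughout.

On $\overline\Omega$, the Hamiltonian is locally Lipschitz and satisfies $-C|p|(1+|p|)\le\Ham\le C(1+|p|)$. Thus $0$ is a subsolution, and $L(e^{\lambda b}-e^{\lambda z_1})$ is a supersolution for $b>\sup_\Omega z_1$ and large $\lambda,L$. For equations with at most quadratic growth in the gradient, such an ordered pair yields a solution in $\mathcal C^2(\Omega_\rho)\cap\mathcal C^0(\overline{\Omega_\rho})$ \cite{AC,GT}. The maximum principle shows that $V$ is unique, nonnegative and nonincreasing in $\rho$. It also shows that the minimum of $V$ over the closure of a subdomain is attained on its boundary.

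\begin{remark}[Sign and boundary conditions]
In \cite{Lin} the Laplacian is printed with the opposite sign. With zero boundary data that equation has a nonpositive solution, so we use the sign for which $V$ is a cost. We omit the additional condition $\nabla V=0$ on $|z|=\rho$, which overdetermines the problem. On $\partial\Omega$ we allow any positive data, including the exact values of $V^*$.
\end{remark}

We use robust exponential stabilizability in Lyapunov form.

\begin{assumption}\label{as:stab}
There are a feedback $k$ and a function $U\in\mathcal C^{1,1}(\overline\Omega)$ such that, on $\overline\Omega$,
\[
|k(z)|\le C|z|,\qquad c|z|^2\le U(z)\le C|z|^2,\qquad \J(z,k(z),\nabla U(z))\le-|z|^2 .
\]
\end{assumption}

This holds with linear $k$ and quadratic $U$ if $(A,B_0)$ is stabilizable and $c_1$, $c_2$ and $\Omega$ are small. If $A$ is Hurwitz and $c_1$ is small, it holds with $k=0$ for every $B(z)$ and $c_2$. The next assumption is needed only to compare $V$ with $V^*$.

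\begin{assumption}\label{as:value}
A function $V^*\ge0$ with $V^*(0)=0$ solves the HJI equation near $\overline\Omega$, and $g=V^*$ on $\partial\Omega$. Moreover, one of the following holds.

(a) $V^*\in\mathcal C^{1,1}$, and Assumption~\ref{as:stab} holds with $k=u^*_{ro}$.

(b) $Q\succ0$, and $V^*$ is a Lipschitz viscosity solution of $-\Ham(z,\nabla V^*)=0$.
\end{assumption}

\section{Dead Zone and Capture Exponent}\label{sec:exponent}

Near a very small puncture the gradient of $V$ is large. The quadratic part of $\Ham$ then dominates unless this gradient lies in $\D$. This suggests the following two objects.

\begin{definition}
Let $a>0$. A \emph{certificate} of order $a$ is a positive function $\phi\in\mathcal C^2(\R^N\setminus\{0\})$ of order $a$ with $\Delta\phi>0$ wherever $\nabla\phi\in\D$. A \emph{potential} of order $a$ is a lower semicontinuous function $\Phi:\R^N\setminus\{0\}\to(0,\infty]$ of order $a$, not identically infinite, whose lower test functions satisfy $\Delta\psi\le0$ and $\nabla\psi\in\D$ at the contact point.
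\end{definition}

\begin{proposition}\label{prop:alt}
For every $a>0$ there is either a certificate or a potential of order $a$, but not both.
\end{proposition}

The proof is in Appendix~\ref{app:alt}. The function $|z|^{-a}$ is a certificate for $a>N-2$, and a power greater than one of a certificate is again a certificate. Define the \emph{capture exponent}
\[
\alpha=\alpha(B_0,c_2)=\inf\{a>0:\text{ a certificate of order $a$ exists}\}.
\]
Certificates then exist for all $a>\alpha$, and potentials for all $0<a<\alpha$.

A potential may be infinite along a subspace, and its gradients may lie on the boundary of $\D$. For $c_2>0$ both features can be removed.

\begin{lemma}\label{lem:reg}
Let $c_2>0$ and $0<a<\alpha$. There are $\kappa>0$, $c_2'\in(0,c_2)$ and a potential $\Phi$ of order $a$, with $1\le\Phi\le C$ on the unit sphere, whose lower test functions satisfy
\[
\Delta\psi\le-\kappa|\nabla\psi|^2/\psi,\qquad |B_0^\top\nabla\psi|\le c_2'|\nabla\psi|
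\]
at the contact point.
\end{lemma}

The proof is in Appendix~\ref{app:reg}.

\begin{theorem}\label{thm:exponent}
(a) The exponent $\alpha$ is continuous and nondecreasing in $c_2\ge0$. If $m_+$ singular values of $B_0$ exceed $c_2$, then
\[
(N-m_+-2)_+\le\alpha\le N-2,
\]
with equality on the left when $c_2=0$.

(b) Let $m=1$, $N\ge3$ and $0<c_2<|B_0|$. For $N-3\le a\le N-2$, let $S_a$ solve
\begin{equation}\label{ode}
(1+t^2)S'=E_a(t,S):=(a+1)(1+S^2)-(N-2)(1+tS),\qquad S(0)=0 .
\end{equation}
Then $\alpha$ is the unique $a\in(N-3,N-2)$ such that
\[
\max_{t\ge0}S_a(t)=\tau:=\frac{c_2}{\sqrt{|B_0|^2-c_2^2}} .
\]
In particular, $\alpha$ increases strictly from $N-3$ to $N-2$ as $c_2$ increases from $0$ to $|B_0|$.
\end{theorem}

\begin{proof}
(a) The cone $\D$ grows with $c_2$, which gives monotonicity. By compactness of the sphere, a certificate remains one when $c_2$ is increased slightly. This gives right continuity. Lemma~\ref{lem:reg} produces potentials for a smaller coefficient $c_2'$, and so gives left continuity.

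Write $z=x+y$, where $x$ is the orthogonal projection onto the span of the left singular vectors with singular value above $c_2$. Let $d=N-m_+$. If $d\ge3$, then $|y|^{2-d}$ is a potential, so $\alpha\ge d-2$. Next, the function
\begin{equation}\label{ellip}
\phi=(|y|^2+\mu^2|x|^2)^{-a/2}\quad\text{satisfies}\quad
\Delta\phi\big|_{x=0}=a\big(a+2-d-(N-d)\mu^2\big)|y|^{-a-2}.
\end{equation}
If $c_2=0$, then $\nabla\phi\in\D$ only where $x=0$. Hence $\phi$ is a certificate for $a>(d-2)_+$ and small $\mu>0$.

(b) Use coordinates $(x,y)\in\R\times\R^{N-1}$ with $B_0$ along the $x$-axis, and put $t=x/|y|$. For an odd $\mathcal C^1$ function $S$ with $tS(t)\ge0$, define
\[
\Phi_{S}=|y|^{-a}\exp\Big(-a\int_0^t\frac{S(\sigma)\,d\sigma}{1+\sigma S(\sigma)}\Big).
\]
Differentiation gives, for $y\ne0$,
\begin{equation}\label{slope}
\nabla\Phi_S=-\frac{a\Phi_S}{|y|(1+tS)}\Big(S,\frac y{|y|}\Big),\qquad
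\Delta\Phi_S=\frac{a\Phi_S}{|y|^2(1+tS)^2}\big(E_a(t,S)-(1+t^2)S'\big).
\end{equation}
Thus $\nabla\Phi_S\in\D$ exactly when $|S|\le\tau$.

The solutions $S_a$ are odd, and they increase strictly with $a$ at each $t>0$. They are global because $S_{N-3}=0$ and $S_{N-2}(t)=t$. The function $E_a(\cdot,\tau)$ is affine and decreasing. Its zero $T_a$ increases strictly with $a$, and $T:=T_{N-2}>\tau$. Hence there is a unique $a_*\in(N-3,N-2)$ with $\max_{[0,T]}S_{a_*}=\tau$.

Let $t_*$ be the first time at which $S_{a_*}=\tau$. Since $S_{a_*}'(t_*)\ge0$, we have $t_*\le T_{a_*}<T$. The maximum is therefore interior, so $S_{a_*}'(t_*)=0$ and $t_*=T_{a_*}$. For $t>t_*$ we have $E_{a_*}(t,\tau)<0$, so $S_{a_*}$ never exceeds $\tau$. By strict monotonicity, $a_*$ is the unique value in the statement.

Take $a=a_*$, and let $S$ equal $S_{a_*}$ on $[0,t_*]$ and $\tau$ afterwards, extended oddly. This function is $\mathcal C^1$. By \eqref{slope}, $\Delta\Phi_S\le0$ and $\nabla\Phi_S\in\D$ for $y\neq0$. Near the axis $y=0$, the function $\Phi_S$ is a multiple of $(|y|+\tau|x|)^{-a}$, which has no lower test function on that axis. So $\Phi_S$ is a potential, and $\alpha\ge a_*$.

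Now take $a\in(a_*,N-2)$, so that $S_a(t_*)>\tau$. Choose an odd $\mathcal C^1$ function $S$ that equals $S_a$ on $[0,t_*]$, exceeds $\tau$ on $[t_*,\infty)$, and equals $t$ for large $t$. Near the axis, $\Phi_S$ is a multiple of $|z|^{-a}$. It is therefore $\mathcal C^2$ away from the origin, and $\Delta\Phi_S=0$ wherever $\nabla\Phi_S\in\D$. Every power $\Phi_S^\beta$ with $\beta>1$ is a certificate, so $\alpha\le a$. Thus $\alpha=a_*$. The limits at $c_2=0$ and $c_2=|B_0|$ follow from (a).
\end{proof}

\section{Puncture Radius and Optimality Deviation}\label{sec:robust}

Certificates give upper bounds for the solution of \eqref{bvp}, and potentials give lower bounds. Under Assumption~\ref{as:stab}, call $\overline V\in\mathcal C^{1,1}(\overline\Omega)$ a \emph{guaranteed cost} if
\[
0\le\overline V\le C|z|^2,\qquad \J(z,k,\nabla\overline V)+l(z,k)\le0\ \text{ in }\Omega,\qquad \overline V\ge g\ \text{ on }\partial\Omega .
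\]
A large multiple of $U$ is a guaranteed cost. So is $V^*$ under Assumption~\ref{as:value}(a).

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{as:stab} hold, let $\overline V$ be a guaranteed cost, and let $a>\alpha$. For all sufficiently small $\eps$ and $s$,
\[
V\le\overline V+C\eps\big(s^{-a}+\log(1/\eps)\big)\quad\text{in }\Omega_\rho .
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $c_2>0$ and $0<a<\alpha$. For all sufficiently small $\eps$ and $s$,
\[
V(z)\ge\min\{g_{\min},\,c\,\eps s^{-a}\}\quad\text{for }z\in\Omega,\ |z|\ge\sqrt\eps .
\]
\end{proposition}

These are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Together they locate the threshold.

\begin{theorem}\label{thm:main}
Let $c_2>0$ and let Assumption~\ref{as:stab} hold. Put $\gamma^*=\frac12+\frac1\alpha$, with $\gamma^*=\infty$ if $\alpha=0$. Let $\rho=\eps^\gamma$ and $\eps\to0$.

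(a) If $\gamma>\gamma^*$, then for small $\eps$ we have $V(z)\ge g_{\min}$ at every $z\in\Omega$ with $|z|\ge\sqrt\eps$.

(b) If $0<\gamma<\gamma^*$, then $0\le V\le C|z|^2+o(1)$ uniformly in $\Omega_\rho$. Under Assumption~\ref{as:value}, $\|V-V^*\|_{L^\infty(\Omega_\rho)}\to0$.

(c) If $\alpha>0$ and $\frac12<\gamma<\gamma^*$, then
\[
V(z)=\eps^{\,1-\alpha(\gamma-1/2)+o(1)}\quad\text{uniformly on }|z|=\sqrt\eps .
\]
Under Assumption~\ref{as:value}(a), also $\|V-V^*\|_{L^\infty(\Omega_\rho)}=\eps^{\,1-\alpha(\gamma-1/2)+o(1)}$.
\end{theorem}

\begin{proof}
We have $\eps s^{-a}=\eps^{1-a(\gamma-1/2)}$. For $\gamma>\frac12$, the assertions that do not involve $V^*$ follow from Propositions~\ref{prop:upper} and~\ref{prop:lower} by taking $a$ close to $\alpha$. Upper bounds extend to $\gamma\le\frac12$ because $V$ is nonincreasing in $\rho$.

Suppose that Assumption~\ref{as:value}(a) holds. Proposition~\ref{prop:upper} applies with $\overline V=V^*$, and $V^*\le C\eps$ on $|z|=\sqrt\eps$. It remains to prove
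\begin{equation}\label{otherside}
V\ge V^*-C\big(\rho^2+\eps\log(1/\eps)\big).
\end{equation}
Let $u_p$ be the minimizer in $\Ham(z,p)$. Strong convexity gives $|u_{p-q}-u_p|\le C|q|$. By sublinearity of $\J$,
\[
\Ham(z,p-q)\ge\Ham(z,p)-\J(z,u_{p-q},q)\ge\Ham(z,p)-\J(z,u_p,q)-C|q|^2 .
\]
Consider $V-V^*+L\eps\log(U/\eps)$ on the part of $\overline\Omega$ where $|z|^2\ge\max\{\rho^2,L'\eps\}$. If $L'/L$ is large, then $\beta=L\eps/U$ is small there. At an interior minimum we would have $\nabla V=\nabla V^*-\beta\nabla U$ and $\Delta V\ge-C$. This would give
\[
0\ge-C\eps+\beta|z|^2-C\beta^2|z|^2\ge(cL-C)\eps,
\]
which is impossible for large $L$. The minimum is thus on the boundary, where the function is at least $-C(\rho^2+\eps)$. In the rest of $\Omega_\rho$ we have $V\ge0$ and $V^*\le C\eps$. This proves \eqref{otherside}.

Under Assumption~\ref{as:value}(b) we double the variables as in \cite{CL}. For $0<\theta<1$,
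\begin{equation}\label{scale}
\Ham(z,\theta p)\ge\theta\Ham(z,p)+\tfrac{1-\theta}2z^\top Qz .
\end{equation}
Fix a small $r>0$. Maximize $\theta V(x)-V^*(y)-|x-y|^2/(2\sqrt\eps)$ over $x\in\overline{\Omega_r}$ and $y$ in a compact neighborhood of $\overline\Omega$. Since $V^*$ is Lipschitz, $p=(x-y)/\sqrt\eps$ is bounded at the maximum. Thus $y$ is interior, and $\Ham(y,p)\le0$. If $x$ were interior, then $\theta\nabla V(x)=p$ and $\theta\Delta V(x)\le N/\sqrt\eps$. By \eqref{scale},
\[
c(1-\theta)r^2-N\sqrt\eps\le\Ham(x,p)\le\Ham(y,p)+C\sqrt\eps\le C\sqrt\eps ,
\]
which is false for small $\eps$. So $x\in\partial\Omega_r$, and the first part of (b) gives $\theta V-V^*\le Cr+o(1)$ in $\Omega_r$. The same argument for $\theta V^*(y)-V(x)-|x-y|^2/(2\sqrt\eps)$ gives $\theta V^*-V\le Cr+o(1)$. For $|z|\le r$, both functions lie between $0$ and $Cr+o(1)$. Letting $r\downarrow0$ and $\theta\uparrow1$ completes the proof.
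\end{proof}

\begin{remark}[What enters the threshold]
The threshold does not depend on $A$, $B_1,\ldots,B_m$, $Q$, $R$ or $c_1$. It is finite whenever $N\ge m+3$. For fixed $m$, Theorem~\ref{thm:exponent} gives $\gamma^*=\frac12+\frac1N+\mathcal O(N^{-2})$, so a large dictionary requires a puncture of nearly the size $\sqrt\eps$. The failure in (a) is more than an additive constant, since with exact data $V-V^*$ still vanishes on $\partial\Omega$.
\end{remark}

\section{Controllability Indices and Error-Free Models}\label{sec:lti}

The hypothesis $c_2>0$ enters through Lemma~\ref{lem:reg}, and it cannot be dropped. Put
\[
\mathcal K_j=\operatorname{Col}[B_0\ \ AB_0\ \cdots\ A^{j-1}B_0],\qquad d_j=N-\dim\mathcal K_j,\qquad
\alpha_0=\min_{j\ge1}\max\{4(j-1),\,d_j-2\}.
\]

\begin{theorem}\label{thm:lti}
Let $c_1=c_2=0$ and $B(z)\equiv B_0$. Suppose that the algebraic Riccati equation has a stabilizing solution $P\succ0$, and let $g=V^*=\frac12z^\top Pz$. Put $\gamma_0^*=\frac12+\frac1{\alpha_0}\in(\frac12,\infty]$, $\rho=\eps^\gamma$ and $e_\eps=\|V-V^*\|_{L^\infty(\Omega_\rho)}$. Then $e_\eps\to0$ if $0<\gamma<\gamma_0^*$, and $\liminf_{\eps\to0} e_\eps\ge g_{\min}/2$ if $\gamma>\gamma_0^*$. If $\alpha_0>0$ and $\frac12<\gamma<\gamma_0^*$, then
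\[
e_\eps=\eps^{\,1-\alpha_0(\gamma-1/2)+o(1)} .
\]
\end{theorem}

\begin{proof}
The matrix $\bar A=A-B_0R^{-1}B_0^\top P$ is Hurwitz and generates the same subspaces $\mathcal K_j$ as $A$. The function $w(\zeta)=\eps^{-1}(V-V^*)(\sqrt\eps\zeta)$ solves
\[
\Delta w+\min_v\big\{(\bar A\zeta+B_0v)^\top\nabla w+\tfrac12v^\top Rv\big\}+\tr P=0 ,
\]
and its boundary values lie in $[-Cs^2,0]$. The minimum principle gives $V-V^*\ge-C\rho^2$. As in Theorem~\ref{thm:main}, it suffices to prove, for small $\eps$ and $s$,
\begin{align}
\sup w&\le C\big(s^{-a}+\log(1/\eps)\big)&&\text{if }a>\alpha_0,\label{ltiup}\\
\sup (V-V^*)&\ge\min\{g_{\min}/2,\,c\eps s^{-a}\}-C\eps&&\text{if }0<a<\alpha_0.\label{ltilow}
\end{align}

\emph{Proof of \eqref{ltiup}.} Let $dZ=(\bar AZ+B_0v)\,dt+\sqrt2\,d\mathcal W$ with $Z_0=\zeta$, where $\mathcal W$ is a standard Brownian motion. By It\^o's formula, $w(\zeta)$ is at most $\mathbb E\int_0^T(\tr P+\frac12v^\top Rv)\,dt$ for any adapted $v$ and finite stopping time $T$ with $|Z_T|\le s$. With $v=0$, the expected time to reach a fixed ball around the origin is at most $C\log(2+|\zeta|)$. This follows from the first computation in Appendix~\ref{app:upper}, with $\eps=1$ and a quadratic Lyapunov function of $\bar A$.

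Choose $j$ with $a>\max\{4(j-1),d_j-2\}$. Write $\zeta=x+y$ with $x\in\mathcal K_j$ and $y\perp\mathcal K_j$. Take $\phi$ as in \eqref{ellip}, with $\mu\in(0,1)$ and $N\mu^2<a+2-d_j$. Put $L=(\mu/4)^{-a}$ and $\phi_L=\min\{\phi,L\}$, a bounded Lipschitz function. For a standard Gaussian vector $\xi$, there are $\theta,\kappa>0$ with
\begin{equation}\label{gain}
\mathbb E\,\phi_L(y+\sqrt{2\theta}\,\xi)\ge\phi(x+y)+2\kappa\qquad\text{whenever }|x+y|=1 .
\end{equation}
Indeed, if $|y|\le\mu/2$, then $\phi_L(y)\ge2^a\mu^{-a}$ while $\phi(x+y)\le\mu^{-a}$. If $\mu/2\le|y|\le1$, the left side equals $\phi(y)+\theta\Delta\phi(y)+o(\theta)$ uniformly, with $\Delta\phi(y)\ge c$ and $\phi(y)\ge\phi(x+y)$.

We proceed in rounds. Let $r_0<1$ be small, and let a round start at $\zeta$ with $s<r=|\zeta|\le r_0$. Write $x=\sum_{i<j}\bar A^iB_0x_i$, with $x_i$ linear in $x$. Fix a smooth function $\chi$ with compact support in $(0,1)$ and integral one. Put $\tau=\theta r^2$ and $\chi_\tau(t)=\chi(t/\tau)/\tau$, and apply
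\[
v(t)=-\sum_{i<j}\chi_\tau^{(i)}(t)\,x_i,\qquad 0\le t\le\tau .
\]
The energy of this input is at most $Cr^2\tau^{1-2j}\le Cr^{-4(j-1)}$. Integration by parts shows that its contribution to the final state is $-\int_0^\tau\chi_\tau(t)e^{(\tau-t)\bar A}x\,dt=-x+\mathcal O(r^3)$. The new state $\zeta'$ therefore satisfies $\zeta'/r=y/r+\sqrt{2\theta}\,\xi$, up to an error whose mean norm is $\mathcal O(r^2)$.

Let $\phi^{[s]}=\min\{\phi,Ls^{-a}\}$. Then $\phi^{[s]}(\zeta)=\phi(\zeta)$ and $\phi^{[s]}(\zeta')\ge r^{-a}\phi_L(\zeta'/r)$. For small $r_0$, \eqref{gain} gives
\[
\mathbb E\,\phi^{[s]}(\zeta')\ge\phi^{[s]}(\zeta)+\kappa r^{-a}.
\]
If $|\zeta'|>r_0$, finish the round by applying $v=0$ until the norm of the state is at most $\mu r_0$. This does not decrease $\phi^{[s]}$, and it adds a bounded amount to the expected cost. Each round thus has expected cost at most $Cr^{-a}$.

Stop when a round ends in the ball of radius $s$. Since $0\le\phi^{[s]}\le Ls^{-a}$, the starting radii satisfy $\kappa\,\mathbb E\sum_ir_i^{-a}\le Ls^{-a}$. So there are almost surely finitely many rounds, and their total expected cost is at most $Cs^{-a}$. Adding the initial passage to the ball of radius $r_0$ proves \eqref{ltiup}.

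\emph{Proof of \eqref{ltilow}.} Let $j$ be the largest integer with $4(j-1)<\alpha_0$. Then $\alpha_0\le4j$, and the definition of $\alpha_0$ forces $\alpha_0\le d_j-2$. Put $d=d_j$ and $\beta=(d-2-a)/2>0$. Let $\Pi\in\R^{d\times N}$ have orthonormal rows and kernel $\mathcal K_j$. For $0<t\le1$ define
\[
\Sigma_t=2\int_0^t\Pi e^{\sigma A}e^{\sigma A^\top}\Pi^\top d\sigma,\qquad
\eta_t=\Sigma_t^{-1/2}\Pi e^{tA}\zeta,\qquad
h_t(\zeta)=(\det\Sigma_t)^{-1/2}e^{-|\eta_t|^2/2}.
\]
We have $ctI\preceq\Sigma_t\preceq CtI$. Up to a constant, $h_t$ is the density at zero of the image under $\Pi$ of the diffusion with generator $\mathcal L=\Delta+(A\zeta)^\top\nabla$. Hence $\partial_th_t=\mathcal Lh_t$.

Put $\Phi=\int_0^1t^\beta h_t\,dt$ and $X=\int_0^1t^{\beta-1}h_t\,dt$. The function $\Phi$ is lower semicontinuous. It is infinite on $\mathcal K_j$, because there $\eta_t=\mathcal O(\sqrt t)$ and $\beta-d/2=-1-a/2$. Off $\mathcal K_j$, the function $h_t$ and its derivatives are locally $\mathcal O(e^{-c/t})$ as $t\to0$. So $\Phi$ is smooth there, and
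\[
\mathcal L\Phi=h_1-\beta X\le C-\beta X .
\]
Since $\Pi e^{tA}B_0=\mathcal O(t^j)$, we have $|B_0^\top\nabla h_t|\le Ct^{j-1/2}|\eta_t|h_t$. The Cauchy--Schwarz inequality and $a<4j$ give
\[
|B_0^\top\nabla\Phi|^2\le CX\int_0^1t^{\beta+2j}|\eta_t|^2h_t\,dt\le CX\int_0^1t^{2j-1-a/2}\,dt\le CX .
\]
Integration over $s^2\le t\le2s^2$ shows that $\Phi\ge cs^{-a}$ on $|\zeta|=s$.

The Riccati equation implies $\Ham(z,\frac12Pz+q)\ge q^\top Az-C|B_0^\top q|^2$. Hence, for a small fixed $\lambda>0$, the function $W=\frac12V^*-\lambda\eps\Phi(z/\sqrt\eps)$ satisfies
\[
\eps^{-1}\big(\eps\Delta W+\Ham(z,\nabla W)\big)\ge\tfrac12\tr P-C\lambda+(\lambda\beta-C\lambda^2)X>0
\]
off $\mathcal K_j$. The minimum of $V-W$ is attained off $\mathcal K_j$, and therefore on $\partial\Omega_\rho$. There $V-W\ge\min\{g_{\min}/2,c\eps s^{-a}\}$. Evaluating at $\sqrt\eps\zeta_0$, for a fixed unit vector $\zeta_0\notin\mathcal K_j$, proves \eqref{ltilow}.
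\end{proof}

\begin{remark}[A jump at zero error]
At distance $r$ from the target, steering the directions in $\mathcal K_j$ costs $r^{-4(j-1)}$, while leaving the other $d_j$ directions to chance produces the exponent $d_j-2$. The formula for $\alpha_0$ selects the best division. By Theorem~\ref{thm:exponent}, $\alpha\to(d_1-2)_+$ as $c_2\downarrow0$. This limit exceeds $\alpha_0$ exactly when $d_1\ge7$ and $d_2<d_1$. For such models, an arbitrarily small input-proportional error changes the critical power by an amount bounded away from zero.
\end{remark}

\section{Examples}\label{sec:examples}

For $N=4$, $m=1$ and $a=3/2$, equation \eqref{ode} has the solution
\[
t=\frac{2w}{1-w^2},\qquad S=\frac{w(1-w^2)(3-w^2)}{3+5w^4},\qquad 0\le w<1 .
\]
Its maximum is approximately $0.314$, which corresponds to $c_2/|B_0|\approx0.30$. At the corresponding error level $\gamma^*=7/6$. In comparison, $\gamma^*\to3/2$ as $c_2\downarrow0$, and $\gamma^*=1$ for $c_2\ge|B_0|$.

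The example in \cite{Lin} has $N=9$ and $m=1$. In these dimensions $6<\alpha\le7$ for every $c_2>0$, so $9/14\le\gamma^*<2/3$. At $\eps=10^{-3}$ the power $\eps^{\gamma^*}$ is about $10^{-2}$. This figure indicates a scale only, since we do not track constants. For a controllable error-free linear model of the same dimensions, $\alpha_0=5$ and $\gamma_0^*=7/10$.

\section{Conclusions}\label{sec:conclusion}

When the capture exponent is positive, the viscosity and the puncture radius cannot be sent to zero independently. For robustly exponentially stabilizable underactuated models with $c_2>0$, the critical power is set by the dead zone of the controller. For error-free linear-quadratic models it is set by the Kalman ranks. The results concern value functions and determine exponents up to $o(1)$. They leave open the behavior exactly at the critical power, the convergence of the feedback laws, and the exponent of error-free bilinear models.

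\appendix

\section{Proof of Proposition~\ref{prop:alt}}\label{app:alt}

Suppose that a certificate $\phi$ and a potential $\Phi$ have the same order. At a minimum of $\Phi/\phi$ on the unit sphere $\mathbb S$, a positive multiple of $\phi$ is a lower test function for $\Phi$. There $\nabla\phi\in\D$ and $\Delta\phi\le0$, a contradiction.

For existence, fix $K>0$. We first find $\lambda_K\in\R$ and a positive $\mathcal C^2$ function $\phi_K$ of order $a$ such that
\begin{equation}\label{penal}
\Delta\phi_K+K|z|^{-1}G(\nabla\phi_K)=\lambda_K|z|^{-2}\phi_K,\qquad\min_{\mathbb S}\phi_K=1 .
\end{equation}
For $w\in\mathcal C^1(\mathbb S)$ and $\omega\in\mathbb S$, put $q=\nabla_{\mathbb S}w-a\omega$ and $b_w=G(q)q/|q|^2$. Since $|q|\ge a$, the field $b_w$ depends continuously on $w$, and $|b_w|\le|B_0|$. By the Krein--Rutman theorem, the linear operator
\[
h\mapsto\Delta_{\mathbb S}h+a(a+2-N)h+Kb_w^\top(\nabla_{\mathbb S}h-ah\omega)
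\]
has a unique positive eigenfunction $h_w$ with minimum one. The modulus of its eigenvalue is at most the supremum norm of the zeroth-order coefficient. The Harnack inequality and $W^{2,p}$ estimates \cite{GT} then bound $h_w$ in $\mathcal C^{1,1/2}(\mathbb S)$, uniformly in $w$. The map $w\mapsto\log h_w$ therefore has relatively compact range in $\mathcal C^1(\mathbb S)$, and it is continuous by uniqueness. Schauder's theorem gives a fixed point. For this fixed point, $\phi_K=|z|^{-a}h_w(z/|z|)$ solves \eqref{penal}. It is $\mathcal C^2$ by elliptic regularity, because $G$ is Lipschitz.

If $\lambda_K>0$ for some $K$, then $\phi_K$ is a certificate. Otherwise, take the lower half-relaxed limit \cite[Section~6]{CIL}
\[
\Phi(z)=\liminf_{K\to\infty,\ z'\to z}\phi_K(z').
\]
It is lower semicontinuous, has order $a$, and satisfies $\Phi\ge|z|^{-a}$. It equals one at any limit point of the minimizers of $\phi_K$ on $\mathbb S$.

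Let $\psi$ be a lower test function for $\Phi$ at $z$. After subtracting $|\cdot-z|^4$, we may assume that the contact is strict. Along a sequence $K\to\infty$, the function $\phi_K-\psi$ then has local minima $z_K\to z$. By \eqref{penal},
\[
\Delta\psi(z_K)+K|z_K|^{-1}G(\nabla\psi(z_K))\le0 .
\]
In the limit, $\Delta\psi(z)\le0$ and $G(\nabla\psi(z))=0$. Thus $\Phi$ is a potential. \qed

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Choose orthonormal coordinates in which $D=B_0B_0^\top-c_2^2I$ is diagonal, so that $\D=\{p:p^\top Dp\le0\}$. The set $\I=\{i:D_{ii}<0\}$ is nonempty because $m<N$ and $c_2>0$. A subscript $\I$ denotes projection onto these coordinates. Let $\Phi_0$ be a potential of order $a_0\in(a,\alpha)$, and set $\Phi_0(0)=\infty$.

\emph{Step 1: a monotone potential.} Define
\[
\Phi_1(z)=\min\{\Phi_0(y):|y_i|\le|z_i|\text{ for all }i\}.
\]
This function is positive, lower semicontinuous, of order $a_0$, and nonincreasing in each $|z_i|$. Let $\psi$ be a lower test function at $z$, and let $y$ be a minimizer. Define an isometry $T$ by $T(x)_i=y_i+x_i-z_i$ if $|y_i|<|z_i|$, and by $T(x)_i=\pm x_i$ if $y_i=\pm z_i$. Near $z$ we have $\psi\le\Phi_1\le\Phi_0\circ T$, with equality at $z$. Translations and coordinate reflections preserve the two conditions on test functions. Hence $\Phi_1$ is a potential. In particular it is superharmonic, and so finite on a dense set.

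\emph{Step 2: balls of variable radius.} For small $\delta>0$, and then small $\eta>0$, put
\[
\varphi(z)=\eta\Big(\sum_{i\in\I}|z_i|+\delta|z|\Big),\qquad
\Phi_2(z)=\min_{|y-z|\le\varphi(z)}\Phi_1(y).
\]
Again $\Phi_2$ is positive, lower semicontinuous and of order $a_0$. It is bounded on $\mathbb S$, because finitely many balls of radius $\eta\delta$, centered where $\Phi_1$ is finite, cover $\mathbb S$.

Let $\psi$ be a lower test function for $\Phi_2$ at $z$. Choose signs $\sigma_i$ with $\sigma_iz_i=|z_i|$. By the monotonicity of $\Phi_1$, there is a minimizer $y=z+\varphi(z)\nu$ with $|\nu|=1$ and $\sigma_i\nu_i\ge0$ for all $i$. Put
\[
\tilde\varphi(x)=\eta(\sigma_\I^\top x+\delta|x|),\qquad v=\nabla\tilde\varphi(z)=\eta(\sigma_\I+\delta z/|z|).
\]
Near $z$ we have $0<\tilde\varphi\le\varphi$, and $\tilde\varphi(z)=\varphi(z)$. Let $\mu=|\nu+v|$. Choose a rotation $O$ with $\mu O^\top\nu=\nu+v$ and $|O-I|\le C\eta$. The matrix $M=(\mu O-I-\nu v^\top)/\varphi(z)$ satisfies $\nu^\top M=0$ and $|M|\le C/(\delta|z|)$. Define
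\[
Y(x)=x+\tilde\varphi(x)\frac{\nu+M(x-z)}{|\nu+M(x-z)|}.
\]
Then $Y(z)=y$, the Jacobian of $Y$ at $z$ is $\mu O$, and its second derivatives there are bounded by $C_\delta\eta/|z|$. Since $\psi\le\Phi_2\le\Phi_1\circ Y$ near $z$, the function $\chi=\psi\circ Y^{-1}$ is a lower test function for $\Phi_1$ at $y$. The chain rule gives
\begin{equation}\label{almost}
\nabla\psi=\mu O^\top\nabla\chi,\qquad
\Delta\psi=\mu^2\Delta\chi+\nabla\chi^\top\Delta Y\le C_\delta\eta\,|\nabla\psi|/|z| .
\end{equation}

\emph{Step 3: the direction of the gradient.} For $x$ near $z$ with $|y-x|\le\tilde\varphi(x)$, we have $\psi(x)\le\Phi_1(y)=\psi(z)$. The Lagrange multiplier rule gives $\nabla\psi(z)=-t(\nu+v)$, and $t\ne0$ by \eqref{euler}. Thus $\nabla\chi(y)=-t\nu$, and so $\nu^\top D\nu\le0$.

This inequality implies $|D\nu|\le C|\nu_\I|$. The choice of signs gives $\nu^\top D\sigma_\I\le-c|\nu_\I|$. If $\delta$ is small, depending only on $D$, it follows that
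\[
\nu^\top Dv\le\eta(-c+C\delta)|\nu_\I|\le0,\qquad v^\top Dv\le-c\eta^2 .
\]
Hence $(\nu+v)^\top D(\nu+v)\le-c\eta^2$. Therefore $|B_0^\top\nabla\psi|\le c_2'|\nabla\psi|$ for some $c_2'<c_2$ that does not depend on $z$ or $\psi$.

\emph{Step 4: a concave power.} Put $\beta=a_0/a>1$ and $\Phi=\Phi_2^{1/\beta}$. If $\psi$ is a lower test function for $\Phi$, then $\psi^\beta$ is one for $\Phi_2$. The gradient direction is unchanged. By \eqref{almost} and \eqref{euler},
\[
\Delta\psi+(\beta-1)\frac{|\nabla\psi|^2}\psi\le C_\delta\eta\frac{|\nabla\psi|}{|z|}\le\frac{C_\delta\eta}a\,\frac{|\nabla\psi|^2}\psi .
\]
For small $\eta$ we obtain the claim with $\kappa=(\beta-1)/2$, after normalizing $\Phi$. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\emph{Outer barrier.} Let $F'(t)=Lt^{-1}e^{b/t}$ and $F(1)=0$, and put $W=\overline V+\eps F(U/\eps)$. Assumption~\ref{as:stab} implies $|\nabla U|\ge c|z|$. Suppose that $V-W$ has an interior local maximum, and write $t=U/\eps$ at that point. There $\nabla V=\nabla\overline V+F'\nabla U$, and the input $k(z)$ gives $\Ham(z,\nabla V)\le-F'|z|^2$. Since $F$ is increasing, we can bound $\Delta V$ by replacing $\overline V$ and $U$ with quadratic functions that touch them from above. We obtain
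\[
0=\Delta V+\frac{\Ham}{\eps}\le C+CF'+F''\frac{|\nabla U|^2}\eps-F'\frac{|z|^2}\eps\le C+F'\Big(C-\frac{cb}t-ct\Big).
\]
For large $b$ the last bracket is at most $-ct/2$. The right side is then at most $C-cL/2$, which is negative for large $L$. With these choices, $V-W$ has no interior local maximum. Also $F(t)\le C\log(2+t)$.

\emph{Inner barrier.} Let $\phi$ be a certificate of order $a$. By compactness there are $K,\kappa>0$ with
\[
\Delta\phi+K|\zeta|^{-1}G(\nabla\phi)\ge\kappa|\zeta|^{-a-2}.
\]
Put $\zeta=z/\sqrt\eps$ and $\widetilde W=-\Lambda\eps\phi(\zeta)$, with $\Lambda\ge1$. Let $p=\nabla\widetilde W$. If $G(p)>0$, use the input of length $K\sqrt\eps/|\zeta|$ in the direction $-B_0^\top p$. Otherwise use $u=0$. For $|\zeta|\le1$ and $\eps\le1$, this gives
\[
\Delta\widetilde W+\eps^{-1}\Ham(z,\nabla\widetilde W)\le-\Lambda\kappa|\zeta|^{-a-2}+C\Lambda|\zeta|^{-a-1}+C|\zeta|^{-2}.
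\]
The right side is negative for $|\zeta|\le\delta$, where $\delta>0$ does not depend on $\Lambda$ or $\eps$. So $V+\Lambda\eps\phi$ has no local maximum in $s<|\zeta|<\delta$.

\emph{Matching.} Choose $\delta'<\delta$ with $\min_{|\zeta|=\delta'}\phi\ge1+\max_{|\zeta|=\delta}\phi$, and let $s<\delta'$. On $\delta'\le|\zeta|\le\delta$ we have $|W|\le C_1\eps$. Fix $\Lambda>2C_1+1$, and let $M$ be the maximum of $V-W$ over the part of $\overline\Omega$ where $|\zeta|\ge\delta'$.

If this maximum is attained on $\partial\Omega$, then $M\le0$ for small $\eps$. Otherwise it is attained at a point $z_0$ with $|\zeta|=\delta'$. Then $V(z_0)\ge M-C_1\eps$, whereas $V\le M+C_1\eps$ on $|\zeta|=\delta$. So $V+\Lambda\eps\phi$ is larger at $z_0$ than anywhere on $|\zeta|=\delta$. Its maximum over $s\le|\zeta|\le\delta$ must lie on $|\zeta|=s$, where $V=0$.

In both cases $M\le C\eps s^{-a}$, which proves the claim for $|\zeta|\ge\delta'$. For $s\le|\zeta|\le\delta$, the boundary values of $V+\Lambda\eps\phi$ give $V\le C\eps s^{-a}$. \qed

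\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Choose orthonormal coordinates with $z^\top Qz\ge cz_1^2$. For $b=2(N+2)$, the quartic
\[
h(\zeta)=|\zeta|^4-b\zeta_1^2|\zeta|^2+b^2\zeta_1^4
\]
satisfies $h\ge\frac34|\zeta|^4$ and $\Delta h=b(12b-2N-8)\zeta_1^2$. Thus the running cost can absorb $\Delta h$ even when $Q$ has rank one.

Take $\Phi$ from Lemma~\ref{lem:reg}. Choose $\theta\in(0,1)$ with $h\le\frac14$ on $|\zeta|=\theta$. Since $\Phi$ is bounded on this sphere, for large $L$ the function $w=\Phi+Lh$ satisfies
\begin{equation}\label{valley}
\sup_{|\zeta|=\theta}w<\inf_{|\zeta|=1}w .
\end{equation}
Let $\delta,\lambda\in(0,1)$ be fixed below. In this proof put $\zeta=z/(\delta\sqrt\eps)$, and let $s<\theta\delta$.

Let $M$ be the minimum of $V$ over the part of $\overline\Omega$ where $|\zeta|\ge\theta$. If it is attained on $\partial\Omega$, then $M=g_{\min}$ and we are done. Otherwise $M\le g_{\min}$, and $M$ is attained on $|\zeta|=\theta$. Minimize the lower semicontinuous function $V+\lambda\eps w$ over $s/\delta\le|\zeta|\le1$. Its minimum is at most $M+C\lambda\eps$. By \eqref{valley}, it is not attained on $|\zeta|=1$.

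Suppose that it is attained in the interior. At that point $\lambda\eps\Phi\le C$, because $V\ge0$ and $h\ge0$. Up to an additive constant, $\psi=-V/(\lambda\eps)-Lh$ is a lower test function for $\Phi$ in the variable $\zeta$. Put $X=|\nabla\psi|^2/\Phi$. Since $\Phi\ge1$ in the unit ball, \eqref{euler} gives $X\ge a|\nabla\psi|\ge a^2$. By Lemma~\ref{lem:reg}, $\Delta\psi\le-\kappa X$ and $G(\nabla\psi)=0$. With
\[
p=\nabla_zV=-\frac{\lambda\sqrt\eps}\delta(\nabla\psi+L\nabla h),
\]
we obtain
\[
\eps\Delta_zV\ge\frac{\lambda\eps}{\delta^2}(\kappa X-C\zeta_1^2),\qquad
G(p)\le\frac{C\lambda\sqrt\eps}\delta,\qquad
|z||p|\le C\lambda\eps|\nabla\psi| .
\]
The last bound gives both $|z||p|\le C\lambda\eps X$ and $|z|^2|p|^2\le C\lambda\eps(\lambda\eps\Phi)X\le C\lambda\eps X$. Insert these estimates and \eqref{Hlow} into \eqref{bvp}, and divide by $\lambda\eps/\delta^2$. The result is
\[
0\ge(\kappa-C\delta^2-C\lambda)X+\Big(\frac{c\delta^4}\lambda-C\Big)\zeta_1^2 ,
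\]
with constants independent of $\delta$ and $\lambda$. This is impossible if we choose first $\delta$ and then $\lambda$ small.

The minimum therefore lies on $|\zeta|=s/\delta$, where $V=0$ and $w\ge(\delta/s)^a$. Hence $M\ge\lambda\eps(\delta/s)^a-C\lambda\eps$, which is at least $c\eps s^{-a}$ for small $s$. \qed

\end{document}
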